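# Which principal strata can a frailty model produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal stratum effects for semi-competing risks data are often identified by linking two illness-death models, one per treatment arm, through a pair of multiplicative frailties. The correlation of the frailties is then varied in a sensitivity analysis. We ask which strata this model can produce when the baseline hazards and the dependence between the frailties are arbitrary. Our main result is an isoperimetric inequality of Borell's type. If the log-frailty has a log-concave density, then for a given disease probability, the conditional probability of disease given the frailty has the largest variance when a single age separates diagnoses from disease-free deaths. This gives explicit bounds on the strata proportions, and the upper bound on the always-diseased proportion is sharp when the arms share a frailty distribution and a disease probability. For Gamma frailties with variances at most one and disease probabilities at most $1/e$, we find the exact range of the proportions. If the variances are also equal, the Clayton copula replaces the Fréchet upper bound. For log-concave log-frailties we also bound the distance between principal effects and naive contrasts. With published estimates from an Alzheimer's disease study, and leaving covariates aside, the model must classify at least 18% of the population as protected by the risk allele, whatever the frailty correlation.

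## 1 Introduction

In semi-competing risks data, death can prevent a disease from being diagnosed, but a diagnosis does not prevent death from being observed. Nevo and Gorfine (2020) defined causal effects for such data by stratifying the population according to whether disease would precede death under each treatment (cf. Frangakis and Rubin, 2002). Their motivating example was the effect of the Apolipoprotein E $\epsilon4$ allele (APOE) on Alzheimer's disease (AD) and on death.

They offered two routes to these effects. The first gives bounds under *order preservation*, which says that the treatment protects nobody from the disease. The second joins two frailty illness-death models (Xu et al., 2010) through a bivariate frailty, whose unidentifiable correlation $\rho$ is a sensitivity parameter. In the APOE example the estimates barely moved with $\rho$. This could mean that the conclusions are insensitive to cross-world dependence. It could also mean that the model cannot express much cross-world dependence. To tell these apart, one needs to know which strata the model is able to produce.

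Cross-world frailties are also used by Comment et al. (2019), Zehavi et al. (2025) and Ohnishi et al. (2025). Both Nevo and Gorfine (2020) and Zehavi et al. (2025) observed numerically that $\rho$ matters more when the frailty variance is large. Another line of work specifies the association between the potential intermediate outcomes directly, by independence (Hayden et al., 2005) or by an odds ratio (Tong et al., 2025). Chen et al. (2026) combined the odds ratio with sharp bounds under departures from principal ignorability (Ding and Lu, 2017). These methods take the association as an input. To our knowledge, the limits that a frailty model places on it have not been determined.

The question leads to an isoperimetric problem. Borell (1985) proved that half-spaces are the most noise-stable sets for Gaussian signal and Gaussian noise. Bobkov (1996) proved that half-lines have the least boundary for log-concave measures on the line. We need a statement of Borell's kind for an arbitrary log-concave signal, the log-frailty, observed through the asymmetric noise of a log-exponential variable. We have not found one in the literature. Our proof uses a second variation, as Heilman and Tarter (2020) did in Gaussian space. We control it with total positivity (Karlin, 1968), an interlacing argument in the style of Pinkus and Ziegler (1979), and the device behind Markov's (1886) theorem on the monotonicity of zeros.

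This paper contributes the following.

- For any frailty distribution, a proof that the model excludes order preservation when the disease probabilities lie strictly between zero and one, and a bound on cross-world covariance in terms of the frailty variances.
- A sharp isoperimetric inequality for log-concave log-frailties, and hence for their Archimedean copulas. For Gamma frailties it holds for every convex functional.
- The exact range of the strata proportions for Gamma frailties with variances at most one and disease probabilities at most $1/e$.
- For log-concave log-frailties, bounds on the strata proportions and on the principal effects that hold for all baseline hazards and all dependence structures.

## 2 Notation and causal estimands

Let $T_1(a)$ and $T_2(a)$ be the potential times of diagnosis and death under treatment $a=0,1$, with $T_1(a)=\infty$ if death comes first. Put $D(a)=I\{T_1(a)\le T_2(a)\}$ and $\eta_a=\Pr[D(a)=1]$. We assume throughout that $0<\eta_a<1$.

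The pair $(D(0),D(1))$ defines the always-diseased ($ad$), never-diseased ($nd$), disease-harmed ($dh$) and disease-protected ($dp$) strata. With $c=\mathrm{Cov}[D(0),D(1)]$, their proportions are given in Table 1.

**Table 1.** The four strata.

| Stratum | $(D(0),D(1))$ | Proportion |
|---|---|---|
| $ad$ | $(1,1)$ | $\pi_{ad}=\eta_0\eta_1+c$ |
| $nd$ | $(0,0)$ | $\pi_{nd}=(1-\eta_0)(1-\eta_1)+c$ |
| $dh$ | $(0,1)$ | $\pi_{dh}=(1-\eta_0)\eta_1-c$ |
| $dp$ | $(1,0)$ | $\pi_{dp}=\eta_0(1-\eta_1)-c$ |

Order preservation is the statement $\pi_{dp}=0$. The estimands are

$$\Delta_{j,\mathcal S}(t)=\Pr[T_j(1)\le t\mid \mathcal S]-\Pr[T_j(0)\le t\mid \mathcal S],\qquad (j,\mathcal S)=(1,ad),\ (2,ad),\ (2,nd).$$

Let $d=1$ for $\mathcal S=ad$ and $d=0$ for $\mathcal S=nd$, and write $F_a=\Pr[T_j(a)\le t\mid D(a)=d]$. We call $F_1-F_0$ the *naive contrast*. Under consistency, ignorable treatment and complete follow-up, $\eta_a$ and $F_a$ are identified, while $c$ is not.

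We study the following model, which is that of Nevo and Gorfine (2020, Assumption 6) without a parametric form for the joint frailty distribution.

**Assumption 1.** There is a pair of positive random variables $(\gamma_0,\gamma_1)$ such that:

(i) Given $(\gamma_0,\gamma_1)$, the pairs $\{T_1(0),T_2(0)\}$ and $\{T_1(1),T_2(1)\}$ are independent, and the law of the $a$th pair depends only on $\gamma_a$.

(ii) Given $\gamma_a$, the hazards of diagnosis, of disease-free death and of death after diagnosis at $t_1$ are $\gamma_a\lambda_{01}(t|a)$, $\gamma_a\lambda_{02}(t|a)$ and $\gamma_a\lambda_{12}(t|a,t_1)$.

(iii) The integrals $\Lambda(t|a)=\int_0^t(\lambda_{01}+\lambda_{02})$ and $\Lambda_{12}(t|a,t_1)=\int_{t_1}^t\lambda_{12}$ are finite and tend to infinity with $t$.

A *coupling* is any joint law of $(\gamma_0,\gamma_1)$ with the given margins. Our results cover all couplings, and so every value of $\rho$ in every bivariate family.

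## 3 Limits of identification by frailty assumptions

### 3.1 Bounds for arbitrary frailty distributions

For a positive integer $m$, call a function of the form

$$s(\gamma)=\int_0^\infty p(u)\,\frac{\gamma^m u^{m-1}e^{-\gamma u}}{(m-1)!}\,du,\qquad 0\le p\le1, \tag{1}$$

a *score of order $m$*.

**Lemma 1.** *Under Assumption 1, let $\zeta$ be a $[0,1]$-valued function of $\{T_1(a),T_2(a)\}$. Then $E(\zeta\mid\gamma_a)$ is a score of order 2. If $\zeta$ depends only on $\min\{T_1(a),T_2(a)\}$ and $D(a)$, it is a score of order 1. Every score of order 1 equals $\Pr[D(a)=1\mid\gamma_a]$ for some baseline hazards.*

The proof is in Section A.1 of the Supplementary Materials (SM). Write $s_a(\gamma_a)=\Pr[D(a)=1\mid\gamma_a]$. By Assumption 1(i),

$$c=\mathrm{Cov}[s_0(\gamma_0),s_1(\gamma_1)]. \tag{2}$$

The frailty multiplies both competing hazards. It can therefore influence which event comes first only by changing the age at which the first event occurs. This restricts the model in the following ways.

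**Proposition 1.** *Under Assumption 1, for every coupling:*

*(i) All four strata have positive probability. In particular, order preservation fails.*

*(ii) If $E\gamma_a=1$ and $\mathrm{Var}(\gamma_a)=\theta_a$, then $|c|\le(\theta_0\theta_1)^{1/2}$.*

*(iii) If $\lambda_{01}(\cdot|a)$ is proportional to $\lambda_{02}(\cdot|a)$ in each arm, then $c=0$ and each $\Delta_{j,\mathcal S}(t)$ equals its naive contrast.*

The proof is in Section A.2 of the SM. Part (ii) says nothing once $\theta_0\theta_1\ge1/16$, because $|c|\le 1/4$ always holds. To cover the variances commonly used in practice, we need to know exactly how variable a score can be.

### 3.2 An isoperimetric inequality

Fix a frailty $\gamma$, an order $m$ and $q\in(0,1)$. Let $s^+$ and $s^-$ be the scores with $p(u)=I\{u>u^+\}$ and $p(u)=I\{u\le u^-\}$, where the thresholds are determined by $Es^\pm(\gamma)=q$. Define

$$V_m(q)=\max\{\mathrm{Var}\,s^+(\gamma),\ \mathrm{Var}\,s^-(\gamma)\},\qquad V_m(0)=V_m(1)=0 .$$

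For $m=1$, the score $s^+$ arises when all disease-free deaths occur before some age and all diagnoses after it. The score $s^-$ arises from the reverse arrangement.

**Assumption 2.** The logarithm of the frailty has a log-concave density.

The Gamma, log-normal and inverse Gaussian distributions satisfy Assumption 2 for all parameter values. Our main result is the following.

**Proposition 2.** *Let $s$ be a score of order $m$ with $Es(\gamma)=q\in(0,1)$.*

*(i) Under Assumption 2, $\mathrm{Var}\,s(\gamma)\le V_m(q)$.*

*(ii) If $\gamma$ has a Gamma distribution, then for every continuous convex $\Psi$ on $[0,1]$,*

$$E\Psi[s(\gamma)]\le\max\{E\Psi[s^+(\gamma)],\ E\Psi[s^-(\gamma)]\}.$$

The proof is in Section A.3 of the SM. Both bounds are attained by one of the two threshold scores.

For $m=1$ the bound is explicit. Let $\phi(u)=Ee^{-u\gamma}$, and let $C(v,w)=\phi[\phi^{-1}(v)+\phi^{-1}(w)]$ be the associated Archimedean copula (Oakes, 1989). Since $s^+=e^{-u^+\gamma}$ and $s^-=1-e^{-u^-\gamma}$,

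$$V_1(q)=\max\{C(q,q)-q^2,\ C(1-q,1-q)-(1-q)^2\}. \tag{3}$$

Thus, if $(\xi,\xi')$ has distribution $C$, then under Assumption 2 the probability $\Pr(\xi\in\mathcal B,\xi'\in\mathcal B)$ is maximized among Borel sets of length $q$ by $[0,q]$ or by $[1-q,1]$. This is the analogue of Borell's inequality for these copulas.

**Example 1.** Assumption 2 cannot simply be dropped. Let $\gamma$ equal $\delta,1,1/\delta$ with probabilities $1/4,1/2,1/4$. Take $m=1$, and let $p$ be the indicator of $(\delta^{1/2},\delta^{-1/2})$. As $\delta\to0$, the three values of $s$ tend to $0,1,0$, so its mean tends to $1/2$ and its variance to $1/4$. The threshold scores with the same mean tend to $1,1/2,0$ and to $0,1/2,1$, and have limiting variance $1/8$.

### 3.3 Strata proportions

Write $V_{m,a}$ for the function $V_m$ of the frailty $\gamma_a$.

**Proposition 3.** *Under Assumption 1, with Assumption 2 for both frailties, every coupling satisfies*

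$$|c|\le\bar c:=\{V_{1,0}(\eta_0)\,V_{1,1}(\eta_1)\}^{1/2},\qquad\text{and hence}\qquad \pi_{dp}\ge\eta_0(1-\eta_1)-\bar c .$$

*Suppose also that $\gamma_0$ and $\gamma_1$ have the same distribution. Then $c=\bar c$ is attainable if $\eta_0=\eta_1$, and $c=-\bar c$ is attainable if $\eta_0=1-\eta_1$.*

The proof is in Section A.4 of the SM.

**Example 2.** Take Gamma frailties with mean and variance one, so that $C(q,q)=q/(2-q)$, and let $\eta_0=\eta_1=1/2$. Then $\bar c=1/12$. Even with $\gamma_0=\gamma_1$ and identical hazards in the two arms, at least one sixth of the population is harmed by the treatment and another sixth is protected.

We do not claim that $\bar c$ is attained for other pairs $(\eta_0,\eta_1)$. For diseases that are not too common, Proposition 2(ii) gives the exact answer.

**Proposition 4.** *Let $\gamma_a$ be Gamma with mean one, variance $\theta_a\le1$ and quantile function $Q_a$. Let $\eta_a\le1/e$ and $u_a=(\eta_a^{-\theta_a}-1)/\theta_a$. As the coupling and the baseline hazards vary subject to Assumption 1 and to the given $\eta_0,\eta_1$, the proportion $\pi_{ad}$ takes exactly the values in*

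$$\left[\int_0^1e^{-u_0Q_0(v)-u_1Q_1(1-v)}dv,\ \int_0^1e^{-u_0Q_0(v)-u_1Q_1(v)}dv\right].$$

*If $\theta_0=\theta_1=\theta$, the upper endpoint is $(\eta_0^{-\theta}+\eta_1^{-\theta}-1)^{-1/\theta}$.*

The proof is in Section A.5 of the SM. Without a cross-world model, the largest possible $\pi_{ad}$ is the Fréchet bound $\min(\eta_0,\eta_1)$, which is its value under order preservation. In the setting of Proposition 4 with equal variances, the largest value is instead the Clayton (1978) copula evaluated at $(\eta_0,\eta_1)$. Its parameter is the *within-world* frailty variance, which is estimated from the association between age at diagnosis and subsequent death.

### 3.4 Causal effects

**Proposition 5.** *Under the assumptions of the first part of Proposition 3, every coupling satisfies*

$$|\Delta_{j,\mathcal S}(t)-(F_1-F_0)|\le\frac{\{V_{1,0}(\eta_0)V_{m,1}(F_1)\}^{1/2}+\{V_{1,1}(\eta_1)V_{m,0}(F_0)\}^{1/2}}{\pi_{\mathcal S}},$$

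*where $m=2$ for $(j,\mathcal S)=(2,ad)$ and $m=1$ otherwise. For Gamma frailties with mean one and common variance $\theta$, the right-hand side is at most*

$$2\kappa_1\kappa_m(\theta+\theta^2)/\pi_{\mathcal S},\qquad \kappa_1=1/e,\quad\kappa_2=4/e^2. \tag{4}$$

The proof is in Section A.6 of the SM. Table 1 and Proposition 3 bound the denominator from below. Integration over $t$ gives bounds for restricted mean effects. We do not claim that Proposition 5 is sharp. It shows that for fixed $\eta_0,\eta_1$ and small $\theta$, the whole Gamma sensitivity analysis lies within $O(\theta)$ of the naive contrast, uniformly over the baseline hazards.

### 3.5 Covariates

If the assumptions hold given baseline covariates $X$, the results apply at each level of $X$. Writing $\eta_a(X)$ and $c(X)$ for the conditional quantities, we have

$$c=E[c(X)]+\mathrm{Cov}[\eta_0(X),\eta_1(X)]. \tag{5}$$

Our bounds control the first term. The second term is identified and does not depend on the coupling.

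## 4 Illustrative data analysis

We use the estimates that Nevo and Gorfine (2020, Section 6) report for the Adult Changes in Thought study. The calculations are plug-in illustrations and ignore sampling error. Under order preservation, they estimated $\pi_{ad}=0.35$ and $\pi_{nd}=0.53$. These correspond to $\eta_0=0.35$ and $\eta_1=0.47$, and to a correlation of $0.78$ between $D(0)$ and $D(1)$. Their frailty analysis used a pooled Gamma variance of $\theta=0.042$.

Table 2 evaluates Proposition 3 at this variance and at the three variances of their simulation study, first leaving covariates aside. The last column is the value of $\pi_{dp}$ attained with $\gamma_0=\gamma_1$ and the scores $s^+$, namely $\eta_0-C(\eta_0,\eta_1)$. The true minimum lies between the last two columns, so the bound is nearly attained although $\eta_0\ne\eta_1$.

**Table 2.** Limits of the Gamma frailty model at $\eta_0=0.35$, $\eta_1=0.47$ (rounded).

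| $\theta$ | $\bar c$ | Upper bound on $\mathrm{Cor}[D(0),D(1)]$ | Lower bound on $\pi_{dp}$ | Attained $\pi_{dp}$ |
|---|---|---|---|---|
| 0.042 | 0.0054 | 0.02 | 0.1801 | 0.1801 |
| 2/3 | 0.0658 | 0.28 | 0.1197 | 0.1205 |
| 1 | 0.0879 | 0.37 | 0.0976 | 0.0990 |
| 2 | 0.1322 | 0.56 | 0.0533 | 0.0575 |

At $\theta=0.042$, every coupling and all baseline hazards give $0.159\le\pi_{ad}\le0.170$ and $\pi_{dp}\ge0.18$. The model therefore asserts that more than half of those who would develop AD without APOE would escape it with APOE. Its always-diseased stratum is less than half as large as the one under order preservation. The Gamma form is not the cause: by Proposition 1(ii), any frailties with mean one and this variance give $\pi_{dp}\ge0.14$.

By (4), at every age, $\Delta_{1,ad}$, $\Delta_{2,ad}$ and $\Delta_{2,nd}$ lie within $0.075$, $0.11$ and $0.035$ of their naive contrasts, respectively.

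The published analysis adjusted for gender and race, and it does not report $\eta_a(X)$. The bound on $V_1$ in Section A.6 gives $|c(X)|\le0.006$, so by (5),

$$\pi_{dp}\ge0.179-\mathrm{Cov}[\eta_0(X),\eta_1(X)].$$

If, for example, each $\eta_a(X)$ varies by at most $0.3$ across the covariate groups, then the covariance is at most $0.0225$ and $\pi_{dp}>0.15$.

## 5 Discussion

The frailty correlation is not a free parameter for the dependence between the potential disease indicators. The frailty margins restrict that dependence before $\rho$ is chosen. A particular data set also pins down the baseline hazards, so the range it displays may be much shorter than the ranges derived here. When the frailty variance is small, stability in $\rho$ is largely a property of the model, and it is weak evidence of robustness to cross-world assumptions.

Nevo and Gorfine (2020) present order preservation and the frailty model as alternatives. Our results quantify how far apart these alternatives are. We suggest reporting the implied $\pi_{dp}$ with every frailty analysis. When order preservation is scientifically plausible and the implied $\pi_{dp}$ is large, methods that vary the association directly (Tong et al., 2025; Chen et al., 2026) are better suited to sensitivity analysis.

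The results concern one frailty per arm that acts on all three transitions. They do not cover transition-specific frailties. We have not determined whether Proposition 2(ii) extends to all frailties satisfying Assumption 2, or the exact range of $\pi_{ad}$ for general $(\eta_0,\eta_1)$.

## Supplementary Materials

### A.1 Proof of Lemma 1

Drop the index $a$. Let $T_*=\min(T_1,T_2)$ and $U=\Lambda(T_*)$. Given $\gamma$, the variable $U$ is exponential with rate $\gamma$, and $T_*$ is almost surely the generalized inverse of $\Lambda$ at $U$. Moreover,

$$\Pr(D=1\mid T_*,\gamma)=\frac{\lambda_{01}(T_*)}{\lambda_{01}(T_*)+\lambda_{02}(T_*)}.$$

So the law of $(T_*,D)$ given $(U,\gamma)$ is free of $\gamma$. This gives (1) with $m=1$ and $p(u)=E(\zeta\mid U=u)$.

If $D=1$, put $U'=\Lambda_{12}(T_2|T_1)$. If $D=0$, let $U'$ be an auxiliary exponential variable with rate $\gamma$. Given $\gamma$, the variable $U'$ is exponential with rate $\gamma$ and independent of $(T_*,D)$. The law of $(T_1,T_2)$ given $(U,U',\gamma)$ is free of $\gamma$, and so is the law of $(U,U')$ given $(U+U',\gamma)$. This gives (1) with $m=2$ and $p(u)=E(\zeta\mid U+U'=u)$.

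For the last claim, take $\lambda_{01}=p$ and $\lambda_{02}=1-p$. ∎

### A.2 Proof of Proposition 1

(i) Since $0<\eta_a<1$, the function $p$ in the representation of $s_a$ is neither almost everywhere 0 nor almost everywhere 1. Hence $0<s_a(\gamma)<1$ for every $\gamma>0$. Each stratum proportion is the expectation of a positive product, such as $\pi_{dp}=E[s_0(\gamma_0)\{1-s_1(\gamma_1)\}]$.

(ii) The minimum of the exponential densities with rates $\gamma$ and 1 has integral at least $\min(\gamma,1/\gamma)$. Therefore

$$|s_a(\gamma)-s_a(1)|\le1-\min(\gamma,1/\gamma)\le|\gamma-1|,$$

and $\mathrm{Var}\,s_a(\gamma_a)\le\theta_a$. Apply the Cauchy–Schwarz inequality to (2).

(iii) Here $s_a$ is constant, so $D(a)$ is independent of $\{T_1(1-a),T_2(1-a)\}$. Conditioning on $D(a)$ thus leaves the law of the other arm unchanged. ∎

### A.3 Proof of Proposition 2

Change variables to $x=-\log\gamma$ and $y=\log u$, and put $g(z)=\exp(mz-e^z)/(m-1)!$. A score becomes $s(x)=\int p(y)g(y-x)\,dy$. Let $f$ be the density of $-\log\gamma$, and write $\langle h_1,h_2\rangle=\int h_1h_2f\,dx$. Part (i) is the inequality of part (ii) for $\Psi(s)=s^2/2$, so we treat the two parts together.

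**Step 0: the rule of signs.** A signed measure has *at most $n$ sign changes* if its domain splits into $n+1$ consecutive intervals, on each of which it is nonnegative or nonpositive. We use Laguerre's extension of Descartes' rule (see Karlin, 1968):

> Let $\nu\ne0$ be a signed measure on $(0,\infty)$ with at most $n$ sign changes, whose Laplace transform converges absolutely on $(0,\infty)$. Then the transform has at most $n$ positive zeros, counted with multiplicity. For large arguments it has the sign of $\nu$ on the first interval where $\nu$ does not vanish.

The count follows by induction. Multiplying $\nu$ by $u_*-u$ at a break point $u_*$ removes one sign change, and Rolle's theorem applies to $e^{zu_*}$ times the transform at $z$.

Since $g(y-x)$ is proportional to $(\gamma u)^me^{-\gamma u}$, the rule applies in both variables.

- (R1) If $\nu\neq0$ has at most $n$ sign changes, then $x\mapsto\int g(y-x)\nu(dy)$ has at most $n$ zeros with multiplicity. As $x\to-\infty$, it has the leftmost sign of $\nu$.
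- (R2) If $h\not\equiv0$ is bounded and continuous with at most $n$ sign changes, then $y\mapsto\langle h,g(y-\cdot)\rangle$ has at most $n$ zeros with multiplicity. As $y\to\infty$, it has the rightmost sign of $h$.

In particular, such an $h$ has at least $n$ sign changes if it is orthogonal to $n$ distinct translates $g(y_j-\cdot)$.

**Step 1: reductions.** The right-hand side of the inequality is continuous in $q$, and is also continuous under $L^1$ convergence of $f$. This permits three approximations.

First, we may assume that $\Psi\in C^2[0,1]$ and $\Psi''>0$. Replace $\Psi$ by a Bernstein polynomial plus a small multiple of $s^2$.

Second, we may assume that $f=e^{-W}$ with $W$ smooth and $W''>0$. This already holds for Gamma frailties. In general, convolve $f$ with a $N(0,\delta)$ density, multiply by $e^{-\delta x^2}$, normalize, and let $\delta\to0$. Note that $\int|W'|f=\int|f'|<\infty$.

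Third, we may assume that $p$ is the indicator of a finite union $\mathcal B$ of intervals. Such indicators are weak\* dense in $\{0\le p\le1\}$, and weak\* convergence implies bounded pointwise convergence of the scores.

Now fix $N$, and maximize $\langle\Psi(s),1\rangle$ over sets with at most $N$ boundary points, subject to $\langle s,1\rangle=q$. Allowing the points to coincide or to be infinite makes the parameter space compact, so a maximizer $\mathcal B$ exists. Let $y_1<\dots<y_n$ be its boundary points, after removing infinite points and degenerate intervals. If $n=1$, the score is $s^+$ or $s^-$, as required. We suppose that $n\ge2$ and derive a contradiction.

**Step 2: the second variation.** Put $\varepsilon_j=1$ if $y_j$ is a left endpoint of $\mathcal B$, and $\varepsilon_j=-1$ otherwise. These signs alternate. Let $\Sigma=\mathrm{diag}(\varepsilon_j)$ and $g_j(x)=g(y_j-x)$. Then

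$$s'=\sum_j\varepsilon_jg_j,\qquad \partial s/\partial y_j=-\varepsilon_jg_j .$$

The constraint has nonzero gradient, so there is a Lagrange multiplier $\mu$. Put

$$H=\Psi'(s)-\mu,\qquad L(y)=\langle H,g(y-\cdot)\rangle .$$

The first-order conditions are $L(y_j)=0$ for all $j$. The Hessian of the Lagrangian is $\Sigma(K-\Omega)\Sigma$, where

$$K_{jl}=\langle\Psi''(s)g_j,g_l\rangle,\qquad\Omega=\mathrm{diag}(\omega_j),\qquad\omega_j=\varepsilon_jL'(y_j).$$

At a maximum, the Hessian is negative semidefinite on the tangent space of the constraint, which has dimension $n-1\ge1$. It therefore suffices to prove that $K-\Omega$ is positive definite.

**Step 3: signs.** The score $s$ is not constant, so $H\not\equiv0$. Since $H$ is orthogonal to $g_1,\dots,g_n$, it has at least $n$ sign changes. In particular, $\mu=\Psi'(r)$ for some $r\in(0,1)$, and $H$ has the same sign as

$$R(x)=s(x)-r=\int\{I_{\mathcal B}(y)-r\}\,g(y-x)\,dy .$$

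By (R1), $R$ has at most $n$ zeros with multiplicity. So it has exactly $n$ zeros $x_1<\dots<x_n$, all simple. Near $-\infty$ its sign is $-\varepsilon_1$, and hence $R'(x_i)$ has sign $\varepsilon_i$.

By (R2), the $y_j$ are the only zeros of $L$, they are simple, and $L$ has sign $\varepsilon_n$ near $+\infty$. Thus $\omega_j>0$ for all $j$.

By (R1), a nonzero combination of $g_1,\dots,g_n$ has at most $n-1$ zeros with multiplicity. Hence the Gram matrix $K$ is positive definite. Define

$$\ell_j=\sum_l(K^{-1})_{jl}\,g_l .$$

The function $\Psi''(s)\ell_j$ is orthogonal to $g_l$ for all $l\ne j$. So $\ell_j$ has exactly $n-1$ zeros, all simple. By (R1), its coefficients are nonzero and alternate in sign. As $(K^{-1})_{jj}>0$, it follows that

$$M=\Sigma K^{-1}\Sigma\quad\text{has strictly positive entries.}$$

Finally, integration by parts gives $L'(y)=\langle\Psi''(s)s'-HW',\,g(y-\cdot)\rangle$. Evaluating at the points $y_j$ yields

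$$\Omega\varepsilon=K\varepsilon-b,\qquad b_j=\langle HW',g_j\rangle. \tag{A1}$$

Let $\mathbf 1$ be the vector of ones. Steps 4 and 5 prove, for parts (ii) and (i) respectively, that

$$M\Omega\mathbf 1<\mathbf 1\quad\text{entrywise.} \tag{A2}$$

This completes the proof, for the following reason. The matrix $M\Omega$ has positive entries and row sums below one, so its spectral radius is below one. It is similar to $K^{-1}\Omega$, and hence to $K^{-1/2}\Omega K^{-1/2}$. Therefore $K-\Omega$ is positive definite.

**Step 4: Gamma frailty and any $\Psi$.** For shape $k$ and rate $\beta$ we have $W'=k-\beta\gamma$. Also $\partial_yg(y-x)=(m-\gamma u)g(y-x)$. Since $L(y_j)=0$,

$$L'(y_j)=-e^{y_j}\langle\gamma H,g_j\rangle,\qquad b_j=-\beta\langle\gamma H,g_j\rangle=\beta e^{-y_j}\varepsilon_j\omega_j .$$

Thus (A1) reads $K\varepsilon=\widetilde\Omega\varepsilon$, where $\widetilde\Omega=\mathrm{diag}\{\omega_j(1+\beta e^{-y_j})\}$. Equivalently, $M\widetilde\Omega\mathbf 1=\mathbf 1$. The entries of $M$ are positive and $\Omega\mathbf 1<\widetilde\Omega\mathbf 1$, so (A2) follows.

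**Step 5: log-concave $f$ and $\Psi(s)=s^2/2$.** Now $\Psi''=1$ and $H=R$. By (A1), the $j$th entry of $\mathbf 1-M\Omega\mathbf 1$ is

$$\varepsilon_j(K^{-1}b)_j=\varepsilon_j\langle RW',\ell_j\rangle .$$

We show in two stages that this is positive.

*(a) The value $\ell_j(x_i)$ has sign $\varepsilon_i\varepsilon_j$.* For any real $\alpha$, the function $R+\alpha\ell_j$ is the transform in (R1) of the measure $\{I_{\mathcal B}(y)-r\}dy$ plus atoms at $y_1,\dots,y_n$. Each atom sits at a point where the density changes sign, so it can be assigned to the adjacent interval of its own sign. The measure therefore still has at most $n$ sign changes, and $R+\alpha\ell_j$ has at most $n$ zeros with multiplicity.

On the other hand, $R+\alpha\ell_j$ is orthogonal to $g_l$ for $l\ne j$, so it has at least $n-1$ sign changes. A multiple zero would leave room for at most $n-2$. The zeros of $\ell_j$ are also simple. Hence no nontrivial combination of $R$ and $\ell_j$ has a multiple zero, and the Wronskian $R'\ell_j-R\ell_j'$ never vanishes.

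At $x_i$ the Wronskian equals $R'(x_i)\ell_j(x_i)$. So $\varepsilon_i\ell_j(x_i)$ has the same nonzero sign for all $i$, which places all $n-1$ zeros of $\ell_j$ in $(x_1,x_n)$. Consequently $\ell_j(x_1)$ has the sign of $\ell_j$ near $-\infty$. By (R1) this is the sign of $(K^{-1})_{j1}$, which is $\varepsilon_j\varepsilon_1$. This proves (a).

*(b) Markov's argument.* Let $P_i$ be the combination of $g_1,\dots,g_n$ with $P_i(x_l)=I\{i=l\}$. It exists, and its only zeros are simple ones at $x_l$, $l\ne i$, because nonzero combinations have at most $n-1$ zeros. Away from $x_1,\dots,x_n$, the product $RP_i$ therefore has the sign of $\varepsilon_i(x-x_i)$. Since $\langle R,P_i\rangle=0$ and $W'$ is strictly increasing,

$$\varepsilon_i\langle RW',P_i\rangle=\varepsilon_i\int R\,P_i\,\{W'-W'(x_i)\}\,f\,dx>0 .$$

Expanding $\ell_j=\sum_i\ell_j(x_i)P_i$ and using (a), we obtain

$$\varepsilon_j\langle RW',\ell_j\rangle=\sum_i\{\varepsilon_i\varepsilon_j\ell_j(x_i)\}\,\{\varepsilon_i\langle RW',P_i\rangle\}>0 .$$

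This is (A2). ∎

### A.4 Proof of Proposition 3

The bound follows from (2), the Cauchy–Schwarz inequality, Lemma 1 and Proposition 2(i). For attainment, take $\gamma_0=\gamma_1$ and let $s_0$ be the threshold score attaining $V_{1,0}(\eta_0)$. Choose $s_1=s_0$ if $\eta_1=\eta_0$, and $s_1=1-s_0$ if $\eta_1=1-\eta_0$. By Lemma 1, both choices are realized by baseline hazards. Since $V_1(q)=V_1(1-q)$, they give $c=\bar c$ and $c=-\bar c$, respectively. ∎

### A.5 Proof of Proposition 4

We first show that, for $m=1$, Gamma shape $k=1/\theta\ge1$ and $q\le1/e$,

$$E\Psi(s^-)\le E\Psi(s^+)\quad\text{for every continuous convex }\Psi. \tag{A3}$$

Rescale $\gamma$ to have rate one. Then $s^+=e^{-u\gamma}$ and $s^-=1-e^{-w\gamma}$, where $(1+u)^{-k}=q$ and $(1+w)^{-k}=1-q$. Since $(1+1/k)^{-k}>1/e$, we have $1/u<k$. By concavity of $z\mapsto z^{1/k}$,

$$w\le\frac{(1-q)^{-1}-1}{k}\le\frac1{k(e-1)},\qquad\text{so}\qquad \frac1w>\frac{5k}3 .$$

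On $(0,1)$, the densities of $s^+$ and $s^-$ are proportional to

$$(-\log z)^{k-1}z^{1/u-1}\qquad\text{and}\qquad\{-\log(1-z)\}^{k-1}(1-z)^{1/w-1}.$$

Let $\chi(z)=-z^{-1}\log(1-z)=\int_0^1(1-vz)^{-1}dv$. Up to a constant, the logarithm of the ratio of these densities is

$$(k-1)\log\chi(1-z)-(k-1/u)\log z-(k-1)\log\chi(z)-(1/w-k)\log(1-z). \tag{A4}$$

The first two terms are convex, because $\chi$ is a mixture of log-convex functions and $k>1/u$. For the others, the substitution $\tau=v(1-z)/(1-vz)$ gives

$$\chi(z)=\int_0^1\frac{d\tau}{1-z+\tau z},\qquad(1-z)^2\chi''(z)=2\int_0^1\frac{\tau^2\,d\tau}{1-z+\tau z}\le\frac23\chi(z).$$

The last step is Chebyshev's integral inequality for an increasing and a decreasing function. As $(\log\chi)''\le\chi''/\chi$, the last two terms of (A4) together have second derivative at least

$$\{1/w-k-2(k-1)/3\}/(1-z)^2>0 .$$

So (A4) is strictly convex, and the density of $s^+$ is below that of $s^-$ exactly on an interval. Subtract from $\Psi$ its chord over this interval. The result is nonpositive on the interval and nonnegative outside it. The two laws have equal means, so (A3) follows.

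By (A3) and Proposition 2(ii), $s_a(\gamma_a)$ is dominated in convex order by $e^{-u_a\gamma_a}$, where we return to the mean-one scale. Let $q_a$ and $q_a^+$ be the quantile functions of these two variables. The rearrangement inequality gives

$$\int_0^1q_0(v)q_1(1-v)\,dv\le\pi_{ad}=E[s_0(\gamma_0)s_1(\gamma_1)]\le\int_0^1q_0(v)q_1(v)\,dv .$$

Convex order implies $\int q_ah\le\int q_a^+h$ for every bounded nondecreasing $h$, with the reverse inequality for nonincreasing $h$. We may therefore replace $q_0$, and then $q_1$, by $q_a^+(v)=e^{-u_aQ_a(1-v)}$ in both bounds. This gives the stated interval.

The scores $e^{-u_a\gamma_a}$ attain the endpoints under the countermonotone and comonotone couplings. Mixtures of these two couplings attain all values in between. If $\theta_0=\theta_1=\theta$, the upper endpoint is $\{1+\theta(u_0+u_1)\}^{-1/\theta}$, as claimed. ∎

### A.6 Proof of Proposition 5

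Let $\zeta_a=I\{T_j(a)\le t\}$ if $D(a)=d$, and $\zeta_a=F_a$ otherwise. Then $0\le\zeta_a\le1$ and $E\zeta_a=F_a$. By Assumption 1(i),

$$\pi_{\mathcal S}\{\Pr[T_j(a)\le t\mid\mathcal S]-F_a\}=E[(\zeta_a-F_a)I\{D(1-a)=d\}]=\pm\,\mathrm{Cov}[E(\zeta_a\mid\gamma_a),\,s_{1-a}(\gamma_{1-a})].$$

For $(1,ad)$ and $(2,nd)$, the variable $\zeta_a$ depends only on the first event. So in all three cases $E(\zeta_a\mid\gamma_a)$ is a score of the stated order $m$, by Lemma 1. Apply the Cauchy–Schwarz inequality and Proposition 2(i), and add the two arms.

As functions of $\log\gamma$, the threshold scores are Lipschitz with constant $\max g=\kappa_m$. Hence $V_m(q)\le\kappa_m^2\,\mathrm{Var}(\log\gamma)$. For a Gamma frailty,

$$\mathrm{Var}(\log\gamma)=\sum_{i\ge0}(1/\theta+i)^{-2}\le\theta^2+\theta,$$

which gives (4). ∎
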